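# Sampling Voters Gives the Best Possible Refined Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grønlund, Kamma and Larsen (2020) observed that gradient boosters generalize well despite small margins, and accounted for this with a bound that also involves the variance of the base learners' predictions. We determine how far such refinements can go. We allow a bound to depend arbitrarily on the distribution of the predictions at every training point, and show that one explicit bound is within a constant factor of all others, instance by instance. The main step is a lower bound that reproduces prescribed real-valued prediction distributions exactly. We then consider bounds that see every individual prediction. For these, the inverse margin is a barrier on every ensemble with small weights. The barrier can be reached up to a logarithm on any one ensemble, but no bound comes close to it on all of them.

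## 1 Introduction

Boosting algorithms predict by a weighted vote. Given a finite set $\mathcal H$ of base learners $h:\mathcal X\to[-1,1]$, a voting classifier is a distribution $\mathcal Q$ over $\mathcal H$, and it predicts the sign of $f(x)=\mathbb E_{h\sim\mathcal Q}[h(x)]$. The margin of a labeled point $(x,y)$ is $yf(x)$. For a distribution $\mathcal D$ and a sample $S\sim\mathcal D^m$, let $\mathcal L_{\mathcal D}^\theta(f)$ and $\mathcal L_S^\theta(f)$ be the probability and the empirical frequency of a margin of at most $\theta$. The error is $\mathcal L_{\mathcal D}(f)=\mathcal L_{\mathcal D}^0(f)$. Throughout, $m\ge2$, $1\le d\le m$, and
$$\ln|\mathcal H|\le d,\qquad r:=d/m .$$

Schapire et al. [16] proved that large margins imply small error. Their result was sharpened by the $k$'th margin bound of Gao and Zhou [3]: with high probability, for all $f$ and $\theta$,
$$\mathcal L_{\mathcal D}(f)\le \mathcal L_S^\theta(f)+O\Big(M r\ln m+\sqrt{\mathcal L_S^\theta(f)\,M r\ln m}\Big),\tag{1}$$
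where $M=\theta^{-2}$. Nearly matching lower bounds appeared in [5, 6], and Larsen and Schalburg [13] closed the remaining logarithmic gap.

Grønlund, Kamma and Larsen [5] found experimentally that LightGBM has much smaller margins than AdaBoost, without a larger test error. They traced this to trees whose predictions are close to zero on most points, and they refined (1) to
$$M=\max\{\theta^{-2}\bar v,\ \theta^{-1}\}.\tag{2}$$
Here $\bar v$ is the empirical norm of order $\lg(16m)/2$ of the variances $\operatorname{Var}_{h\sim\mathcal Q}[h(x_i)]$. It is within a factor $4$ of the largest of these variances.

This does not contradict the lower bounds. Those provide one bad classifier for each $\theta$ and $\mathcal L_S^\theta$, and the variance reveals that the classifier at hand is a different one. One might continue with higher moments, with the histogram of the predictions, or with the joint behavior of margin and variance. We ask where this process ends.

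### 1.1 Our contribution

The *vote distribution* at $(x,y)$ is the law of $yh(x)$ for $h\sim\mathcal Q$. The *profile* of a classifier is the list $(\mu_1,\dots,\mu_m)$ of its vote distributions at the training points. A *profile bound* is any function $B$ of this list that is valid in the following sense. For all $\mathcal D$ and all $\mathcal H$ with $\ln|\mathcal H|\le d$, with probability at least $9/10$, every voting classifier has $\mathcal L_{\mathcal D}(f)\le B(\mu_1,\dots,\mu_m)$. We assume no continuity or monotonicity.

**An optimal refined bound:** For a vote distribution $\mu$, an integer $N\ge1$ and a distribution $\Pi$ over vote distributions, define
$$c_N(\mu):=\inf_{\lambda\ge0}\ e^{\lambda}\Big(\mathbb E_{Z\sim\mu}\,e^{-\lambda Z}\Big)^N,\qquad B^*(\Pi):=\min_{N\ge1}\Big\{\mathbb E_{\mu\sim\Pi}\,c_N(\mu)+Nr\Big\}.\tag{3}$$
Thus $c_N(\mu)$ is the Chernoff estimate of the probability that $N$ random votes sum to less than $1$. We apply $B^*$ to a profile through its empirical distribution. A short argument shows that $O(B^*)$ is a profile bound (Theorem 2).

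**A lower bound for every profile:** Our main result is the converse (Theorem 3). Fix any finitely supported $\Pi$, for example the profile of a trained gradient booster. We construct a learning problem on which some voting classifier has error $\Omega(B^*(\Pi))$, while its profile consists exactly of $m$ independent draws from $\Pi$. Hence every profile bound is $\Omega(B^*)$ on most such draws. The only requirement is that $|\mathcal H|$ is allowed to be a large enough polynomial in $m$ and the number of atoms in $\Pi$.

**Limits for all data-dependent bounds:** A bound could also inspect the weights and the entire matrix of predictions on the training set. We show that the term $\theta^{-1}$ in (2) is unavoidable even then, and that no bound of this kind is optimal on all instances (Theorem 8).

**Remark.** As in [5], the lower bounds establish the existence of a bad voting classifier, and do not concern a particular algorithm. Optimality is up to a constant factor in the whole bound. The square root term in (1) is treated separately in Theorem 7, for profiles in which most points share one vote distribution.

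## 2 Limits of the current refined bound

We first compare $B^*$ with (2). Let $\mu$ have mean $\theta$ and variance $v$. Put $\rho(\mu)=\theta^2/(v+\theta)$ if $\theta>0$, and $\rho(\mu)=0$ otherwise.

**Claim 1.**

- (a) $c_N(\mu)\le 2e^{-N\rho/16}$.
- (b) If $N\theta\le1$, then $c_N(\mu)=1$.
- (c) If $v\ge\theta>0$, then $c_N(\mu)\ge e^{-N\theta^2/v}\ge e^{-2N\rho}$.

*Proof.* Taking $\lambda=0$ gives $c_N\le1$, which proves (a) when $N\theta<2$. Otherwise take $\lambda=\theta/(4(v+\theta))\le1/4$. As $e^x\le1+x+x^2$ for $x\le1$,
$$\ln c_N\le\lambda-N\lambda\theta+N\lambda^2v\le-N\lambda\theta/4=-N\rho/16 .$$
Part (b) follows from $\mathbb Ee^{-\lambda Z}\ge e^{-\lambda\theta}$.

For (c), let $\nu$ have density $1-(\theta/v)(z-\theta)\ge0$ with respect to $\mu$. It has mean $0$, and $\mathrm{KL}(\nu\|\mu)\le\chi^2(\nu\|\mu)=\theta^2/v$. Jensen's inequality gives $\ln\mathbb E_\mu e^{-\lambda Z}\ge-\lambda\mathbb E_\nu Z-\mathrm{KL}(\nu\|\mu)\ge-\theta^2/v$. ∎

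Up to constants, the refined bound of [5] equals $R:=\min\{1,\inf_\theta(\mathcal L_S^\theta(f)+Mr\ln m)\}$, with $M$ as in (2).

**At least as strong.** Every point with margin above $\theta$ has $\rho\ge1/(5M)$. Part (a) with $N=\lceil80M\ln m\rceil$, together with $B^*\le2$, gives $B^*=O(R)$.

**The largest possible improvement.** For large $m$ and $r\le\ln^{-3}m$,
$$\sup_{\text{profiles}}R/B^*=\Theta\big(\sqrt{\ln m/r}\big).$$
For the upper bound, let $N$ attain the minimum in (3) and take $\theta=1/N$. By (b) we have $\mathcal L_S^\theta\le B^*$, and $M\le N^2\le(B^*/r)^2$. So
$$R\le B^*+\min\{1,(B^*)^2\ln m/r\}\le B^*\big(1+\sqrt{\ln m/r}\big).$$
For the lower bound, put $\theta=\sqrt{r\ln m}\le1/\ln m$. Let all votes equal $\theta$ on half of the points, and let the other half have $\pm1$ votes with mean $1/2$. Then $\bar v=\Omega(1)$ and $R=\Omega(1)$. For $N=\lceil80/\theta\rceil$, the first half has $c_N=0$ and the second has $c_N\le2/m$. Hence $B^*=O(r/\theta)=O(\sqrt{r/\ln m})$.

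**Higher moments barely help.** The loss above arises because (2) combines the margin of one point with the variance of another. Combining them point by point gives
$$B^{\rm var}:=\min_N\{\mathbb E\,e^{-N\rho}+Nr\}.$$
By (a), $B^*\le16B^{\rm var}$. By (b) and (c), $c_N\ge1/e$ whenever $N\rho\le1/2$. So for the optimal $N$ in (3), at most an $eB^*$ fraction of the points have $\rho\le1/(2N)$. Evaluating $B^{\rm var}$ at $\lceil2N\ln(6/B^*)\rceil$ gives
$$B^{\rm var}=O\big(B^*\ln(6/B^*)\big).$$
If $v\ge\theta$ at every point, then (b) and (c) even give $B^{\rm var}\le2B^*$. Thus everything beyond the first two moments is worth at most a logarithmic factor, and at most a constant when variances exceed margins.

**Comparison to earlier work.** Theorem 2 is the sampling argument of Schapire et al. [16] with a different threshold. For $\pm1$ votes it is essentially the binomial bound [12, 17]. Koltchinskii and Panchenko [11] used pointwise variances before [5]. The C-bound [4] is also a profile bound once its KL term is replaced by $\ln|\mathcal H|$.

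Our contribution lies in the lower bounds. Placing errors on rarely sampled points is taken from [5, 6]. Those constructions use $\pm1$ base learners and control a single margin threshold, whereas we prescribe a real-valued distribution at every training point.

## 3 Generalization Bound Proof

Both the upper and the lower bound use the following inequality.

**Feige's inequality [1].** If $X_1,\dots,X_n$ are independent and nonnegative with $\mathbb EX_j\le1$, then $\Pr[\sum_jX_j<\sum_j\mathbb EX_j+1]\ge1/13$.

The constant has since been improved to $1/e$ [2], which we do not need.

**Theorem 2.** *For all $\mathcal D$, all $\mathcal H$ with $\ln|\mathcal H|\le d$ and all $\delta\in(0,1)$, with probability at least $1-\delta$ every voting classifier satisfies*
$$\mathcal L_{\mathcal D}(f)\le208\,B^*(\mu_1,\dots,\mu_m)+104\ln(1/\delta)/m .$$

*Proof.* By the Chernoff bound, a fixed event $E$ satisfies
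$$\Pr_{\mathcal D}[E]\le2\Pr_S[E]+8\ln(1/\delta')/m\tag{4}$$
with probability at least $1-\delta'$. For every $N$ and every $(h_1,\dots,h_N)\in\mathcal H^N$, apply this to $E=\{(x,y):\sum_jyh_j(x)<1\}$ with $\delta'=\delta(2|\mathcal H|)^{-N}$. All these inequalities hold together with probability at least $1-\delta$.

Now average (4) over independent $h_1,\dots,h_N\sim\mathcal Q$. A point with $yf(x)\le0$ lies in $E$ with probability at least $1/13$, by Feige's inequality for $X_j=1+yh_j(x)$. The $i$'th training point lies in $E$ with probability at most $c_N(\mu_i)$, by Markov's inequality. So for every $N$,
$$\frac{\mathcal L_{\mathcal D}(f)}{13}\le\frac2m\sum_ic_N(\mu_i)+16Nr+\frac{8\ln(1/\delta)}m .\qquad∎$$

## 4 Generalization lower bound

From now on $C$ is a large enough universal constant, and all vote distributions have finite support.

**Theorem 3.** *Let $\Pi$ be a finitely supported distribution over vote distributions, let $s=\sum_{\mu\in\operatorname{supp}\Pi}|\operatorname{supp}\mu|$, and assume $C\ln(ms)\le d\le m$. There are a distribution $\mathcal D$, a set $\mathcal H$ with $\ln|\mathcal H|\le d$, and a map $x\mapsto\mu_x$ such that $\mu_x\sim\Pi$ under $\mathcal D$ and the following holds. With probability at least $99/100$ over $S\sim\mathcal D^m$, some voting classifier $f_S$ satisfies:*

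1. *its vote distribution at every training point $x_i$ is exactly $\mu_{x_i}$; and*
2. *$\Pr_{\mathcal D}[yf_S(x)<0]=\Omega(B^*(\Pi))$.*

**Corollary 4.** *For every such $\Pi$ and every profile bound $B$, with probability at least $4/5$ over independent $\mu_1,\dots,\mu_m\sim\Pi$,*
$$B(\mu_1,\dots,\mu_m)=\Omega\big(B^*(\mu_1,\dots,\mu_m)\big).$$

*Proof.* Generate $\mu_i=\mu_{x_i}$ as in Theorem 3. Since $B$ is valid, it is $\Omega(B^*(\Pi))$ with probability at least $0.89$. Also $\mathbb E\,B^*(\mu_1,\dots,\mu_m)\le B^*(\Pi)$, so Markov's inequality completes the proof. ∎

One cannot ask for this on every fixed list. A given list of $m$ distinct point masses occurs, in any order, with probability at most $|\mathcal H|\,m!/m^m$. For $d\le m/2$, a valid bound may therefore return $0$ on it.

**Proof overview.** We split the ground set into cells. A base learner holds one *seed* $\omega$ for each cell, and on a point of type $\mu$ in that cell it votes $z_\mu(\omega)$. Here $z_\mu:(0,1)\to[-1,1]$ is the quantile function of $\mu$, so a uniform seed produces the vote distribution $\mu$. On cells that the sample misses, we bias the seed until the margin is negative.

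There are two obstacles. First, a type may be too rare to fill a cell, so different types must share a cell and a bias. The first lemma shows that few biases serve all types.

**Lemma 5.** *For all integers $N,L\ge1$ there is a set $\mathcal G_{N,L}$ of $O(\sqrt{Ne^L})$ probability densities $\hat g$ on $(0,1)$, each with $\int\hat g\ln\hat g\le2^{15}L/N$, such that the following holds. For every $\mu$ with $c_N(\mu)\ge e^{-L}$, some $\hat g\in\mathcal G_{N,L}$ has $\int z_\mu\hat g\le4/N$.*

Second, a small set $\mathcal H$, fixed before the sample is drawn, must realize the required seed distributions. An approximation is not enough, since a profile bound could detect it. The second lemma realizes them exactly.

**Lemma 6.** *Let $\Sigma$ be finite, let $P$ be a distribution on $\Sigma^u$, and let $K\ge0$. There is a set $W\subseteq\Sigma^u$ with $\ln|W|\le26K+3\ln(u|\Sigma|)+O(1)$ such that the following holds. For every product distribution $\Lambda$ with $\mathrm{KL}(\Lambda\|P)\le K$, some distribution on $W$ has the same $u$ marginals as $\Lambda$.*

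We derive the theorem first and prove the lemmas afterwards.

*Proof of Theorem 3.* Let $N$ be the largest integer with $\mathbb E_\Pi c_N\ge Nr$. It exists because $c_1=1\ge r$ and $c_N\le1$. Evaluating (3) at $N+1$ gives $B^*(\Pi)\le2(N+1)r\le4Nr$. It is therefore enough to obtain error $\Omega(Nr)$.

*Cells.* Let $\mathcal X=\operatorname{supp}\Pi\times[0,1]$. Under $\mathcal D$, the first coordinate $\mu_x$ is drawn from $\Pi$, the second is independent and uniform, and the label is $1$.

To each $\mu$ with $c_N(\mu)\ge1/m$, assign the level $L=\max\{1,\lceil\ln(1/c_N(\mu))\rceil\}$. Then $e^{-L}\le c_N(\mu)\le e^{1-L}$ and $L\le1+\ln m$. Also assign it a density $\hat g\in\mathcal G_{N,L}$ from Lemma 5. Types with the same pair $(L,\hat g)$ form a class.

Cut the part of $\mathcal X$ belonging to each class into as many cells as possible of mass
$$w_L:=1-e^{-L/m}\in[L/(2m),\,L/m].$$
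Such a cell is *unseen*, meaning that it contains no training point, with probability exactly $e^{-L}$. Each class loses less than $L/m$ of its mass to rounding. Hence the expected total mass of the unseen cells is at least
$$\frac{Nr-1/m}{e}-\sum_{L\ge1}|\mathcal G_{N,L}|\,e^{-L}\frac Lm\ \ge\ \frac{Nd}{em}-O\Big(\frac{\sqrt N}m\Big)\ \ge\ \frac{Nr}3 .$$

Let $\varepsilon>0$ be a small constant, fixed below and before $C$. Each cell contributes at most $1/m\le\varepsilon Nr$ to this expectation. We may thus discard cells until the total mass $Y$ of the remaining unseen cells satisfies
$$\varepsilon Nr\le\mathbb EY\le2\varepsilon Nr .$$
At most $2m$ cells remain. The rest of $\mathcal X$ is called the background.

The events that two different cells are unseen are negatively correlated, as $1-w-w'\le(1-w)(1-w')$. So $\operatorname{Var}Y\le\mathbb EY\cdot(1+\ln m)/m$, and Chebyshev's inequality gives
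$$\Pr[Y<\varepsilon Nr/2]\le\frac{4(1+\ln m)}{\varepsilon d}\le\frac1{200}.\tag{5}$$

*Seeds.* Add a special seed $\bot$ with $z_\mu(\bot)=-1$ for all $\mu$. Let $U$ be uniform on $(0,1)$ and put $\beta=\min\{1,5/N\}$. For a cell $j$ of class $(L,\hat g)$, define
$$V_j=(1-\beta)\hat g+\beta\delta_\bot,\qquad P_j=(1-\beta e^{-L})U+\beta e^{-L}\delta_\bot .$$
Under $V_j$, every type in the cell has mean vote at most $(1-\beta)4/N-\beta<0$. Moreover,
$$\mathrm{KL}(U\|P_j)=-\ln(1-\beta e^{-L})\le\frac{10e^{-L}}N,\qquad \mathrm{KL}(V_j\|P_j)\le\beta L+\int\hat g\ln\hat g=O\Big(\frac LN\Big).\tag{6}$$

Let $P$ be the product of the $P_j$. Let $\Lambda_S$ be the product that uses $V_j$ on unseen cells and $U$ on the others. Give both products one more factor $U$ for the background. By (6),
$$\mathbb E_S\,\mathrm{KL}(\Lambda_S\|P)=O\Big(\frac1N\sum_jL_je^{-L_j}\Big)=O\Big(\frac mN\,\mathbb EY\Big)=O(\varepsilon d).$$
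For small enough $\varepsilon$, Markov's inequality gives
$$\Pr[\mathrm{KL}(\Lambda_S\|P)>d/100]\le1/200.\tag{7}$$

*Base learners.* Cut $(0,1)$ at the jumps of all the functions $z_\mu$. Let $\Sigma$ consist of the resulting intervals and $\bot$, so that $|\Sigma|\le s+1$. Replacing each seed by its element of $\Sigma$ changes no vote distribution and does not increase KL divergence.

Apply Lemma 6 to $P$ with $K=d/100$. For $w\in W$, define $h_w(x)=z_{\mu_x}(w_j)$, where $j$ is the cell of $x$ or the background. The set $\mathcal H=\{h_w:w\in W\}$ does not depend on $S$, and
$$\ln|\mathcal H|\le0.26d+O(\ln(ms))\le d .$$

Suppose that neither of the events in (5) and (7) occurs. Let $f_S$ be given by a distribution on $W$ with the marginals of $\Lambda_S$. Every training point has a uniform seed, which proves item 1. Every point of an unseen cell has negative margin, and these cells have mass at least $\varepsilon Nr/2$. This proves item 2. ∎

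*Proof of Lemma 5.* Put $\kappa=L/N$ and $\varphi(x)=x\ln x-x+1\ge0$. Every density $g$ on $(0,1)$ has $\int\varphi(g)=\int g\ln g$.

*A bias for one type.* We claim that if $c_N(\mu)\ge e^{-L}$, then some nonincreasing density $g$ satisfies
$$\int\varphi(g)\le\kappa\qquad\text{and}\qquad\int z_\mu g\le2/N.\tag{8}$$
If $\mu$ has mean at most $2/N$, take $g=1$. Otherwise let $g_\lambda\propto e^{-\lambda z_\mu}$ and $\psi(\lambda)=\lambda+N\ln\mathbb E_\mu e^{-\lambda Z}$. We have $\psi\ge-L$ and $\psi'(\lambda)=1-N\int z_\mu g_\lambda$. So $\int z_\mu g_\lambda$ cannot stay above $2/N$, and by continuity it equals $2/N$ for some $\lambda>0$. For this $\lambda$,
$$\int g_\lambda\ln g_\lambda=-2\lambda/N-\ln\mathbb E_\mu e^{-\lambda Z}\le-\psi(\lambda)/N\le\kappa .$$

*A small family of majorants.* Let $a=e^{-L-1}/N$, $b=2^{12}$ and $\ell=\lceil\log_b(1/a)\rceil$. Given nonnegative integers $n_1,\dots,n_\ell$ with sum at most $2\ell$, consider the function that equals $2\kappa b^in_i/\ell$ on $(b^{-i},b^{-i+1}]$ and vanishes on $(0,b^{-\ell}]$. Let $\mathcal A$ be the set of these functions. It has $\binom{3\ell}{\ell}\le8^\ell$ members, each with integral at most $4b\kappa$.

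Every nonincreasing $A_0\ge0$ with $\int A_0\le\kappa$ is bounded above on $(a,1)$ by a member of $\mathcal A$. Indeed, monotonicity gives $\sum_ib^{-i}A_0(b^{-i})\le2\kappa$, so we may take $n_i=\lceil\ell b^{-i}A_0(b^{-i})/(2\kappa)\rceil$.

*The densities.* For $A,A'\in\mathcal A$, define $p(\omega)\ge0$ and $q(\omega)\in[0,1]$ by
$$\varphi(1+p(\omega))=A(\omega),\qquad\varphi(1-q(\omega))=\min\{1,A'(1-\omega)\}.$$
By continuity there is an $\omega^*\in[0,1]$ with $\int_0^{\omega^*}p=\int_{\omega^*}^1q$. Let $\hat g$ equal $1+p$ to the left of $\omega^*$ and $1-q$ to the right. This is a density with $\int\varphi(\hat g)\le8b\kappa=2^{15}L/N$. Let $\mathcal G_{N,L}$ contain one such density for each pair $(A,A')$. Its size is at most $64^\ell\le64a^{-1/2}=O(\sqrt{Ne^L})$.

*Domination.* Take $g$ as in (8). The functions $\varphi(\max\{g(\omega),1\})$ and $\varphi(\min\{g(1-\omega),1\})$ are nonincreasing in $\omega$ and have integral at most $\kappa$. Let $A$ and $A'$ be their majorants. Then $g-1\le p$ on $(a,1)$, and $1-g\le q$ on $(0,1-a)$.

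The mass $x=\int_0^ag$ is at most $1/N$. Otherwise Jensen's inequality would give $\kappa\ge a\varphi(x/a)\ge x\ln(x/(ea))>L/N$. Thus for every $\omega$,
$$\int_0^\omega(g-1)\le\frac1N+\int_0^\omega p,\qquad\int_0^\omega(g-1)=\int_\omega^1(1-g)\le a+\int_\omega^1q .$$
Using the first inequality for $\omega\le\omega^*$ and the second for $\omega\ge\omega^*$, we get $\int_0^\omega g\le\int_0^\omega\hat g+1/N$ for all $\omega$. Since $z_\mu$ is nondecreasing with total variation at most $2$, integration by parts yields $\int z_\mu\hat g\le\int z_\mu g+2/N\le4/N$. ∎

That about $e^K$ samples from $P$ can approximately simulate $\Lambda$ is familiar from rejection sampling [7]. Nets for halfspaces have been used to place deep points in random convex hulls [9, 14]. Below, Feige's inequality supplies the depth, at the price of changing one coordinate.

*Proof of Lemma 6.* Identify $w\in\Sigma^u$ with its indicator vector in $\mathbb R^{u|\Sigma|}$. Halfspaces in this space have VC-dimension $D=u|\Sigma|+1$. Put $\eta=e^{-13(K+1)}$. By the net theorem of Haussler and Welzl [8], some set $W_0\subseteq\Sigma^u$ of size $O((D/\eta)\ln(D/\eta))$ meets every halfspace of $P$-measure greater than $\eta$. Let $W$ contain all strings that differ from a member of $W_0$ in at most one coordinate. Then $W$ has the claimed size.

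We must show that the mean of $\Lambda$ lies in the convex hull of $W$. By separation, it suffices to find, for every function $F(w)=\sum_jF_j(w_j)$, some $w\in W$ with $F(w)\le\mathbb E_\Lambda F$. Subtracting constants, we may assume that $\min F_j=0$ for all $j$. Let $j^*$ maximize $\mathbb E_\Lambda F_j$, and consider the halfspace
$$E=\Big\{w:\sum_{j\ne j^*}F_j(w_j)\le\mathbb E_\Lambda F\Big\}.$$
If $\mathbb E_\Lambda F_{j^*}=0$, then $\Lambda(E)=1$. Otherwise, Feige's inequality for the variables $F_j/\mathbb E_\Lambda F_{j^*}$ with $j\ne j^*$ gives $\Lambda(E)\ge1/13$.

By data processing, $\Lambda(E)\ln(1/P(E))\le K+\ln2$. So $P(E)>\eta$, and $E$ contains some $w\in W_0$. Replacing $w_{j^*}$ by a zero of $F_{j^*}$ gives the required member of $W$. ∎

The same two lemmas extend the square root lower bound of [5] to every vote distribution.

**Theorem 7.** *Suppose that $C\ln(m|\operatorname{supp}\mu|)\le d$ and $Nr\le\tau\le\min\{c_N(\mu),e^{-28}\}$. There are $\mathcal D$ and $\mathcal H$ with $\ln|\mathcal H|\le d$ such that the following holds with probability at least $1/8$. Some voting classifier $f_S$ has vote distribution exactly $\mu$ on all but a fraction $\tau_S\le\tau$ of the training points, and*
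$$\mathcal L_{\mathcal D}(f_S)\ge\tau_S+\Omega(\sqrt{\tau Nr}).$$

If $\mu$ has mean $\theta>0$ and variance $v\ge\theta$, then $N=\lfloor v\theta^{-2}\ln(1/\tau)\rfloor$ satisfies $c_N(\mu)\ge\tau$ by Claim 1(c). For $Nr\le\tau\le m^{-\Omega(1)}$, the square root term of the refined bound therefore cannot be improved for any such $\mu$.

*Proof.* Put $L=\lceil\ln(1/\tau)\rceil$, $k=\lfloor\varepsilon Nd/L\rfloor\ge1$ and $u=\lceil k/\tau\rceil\le m$, for a small constant $\varepsilon$. Take $u$ cells of mass $1/u$, all of type $\mu$, and define $V_j$ and $P_j$ as before. Let $\Lambda_S$ use $V_j$ on the $k$ least sampled cells and $U$ elsewhere. By (6), $\mathrm{KL}(\Lambda_S\|P)=O(kL/N)\le d/100$. Lemma 6 then provides $\mathcal H$ and $f_S$, with $\mathcal L_{\mathcal D}(f_S)\ge k/u$.

It is shown in [5, Section 5] that if $u/(2k)\ge e^{27}$ and $\xi:=\sqrt{u\ln(u/(2k))/(9m)}\le1/2$, then with probability at least $1/8$ some $k$ cells receive at most $(1-\xi)m/u$ samples each. Here $k/u\in[\tau/2,\tau]$ and $\xi^2=\Theta(\varepsilon Nr/\tau)$, so both conditions hold. We obtain $\tau_S\le(1-\xi)k/u$, and $\xi k/u=\Omega(\sqrt{\tau Nr})$. ∎

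## 5 Bounds that see every prediction

A profile does not record which base learner cast which vote. The sparsity and clustering bounds of [11] do use such information. For $f=\sum_{t=1}^T\alpha_th_t$, call $(yh_t(x))_{t\le T}$ the *vote vector* of $(x,y)$. A *matrix bound* is any function of $\alpha$ and the $m$ training vote vectors that is valid in the sense of Section 1.1. An *instance* is a fixed $f$ together with a finitely supported distribution $\mathcal D_0$. Bounds are evaluated on $S\sim\mathcal D_0^m$.

**Theorem 8.** *Let $C\ln m\le d\le m$. In items 1 and 2, fix an instance with $C\ln T\le d$ and with $n$ distinct vote vectors.*

1. *If $\max_t\alpha_t\le\theta\le1$, then every matrix bound is $\Omega(\min\{\mathcal L_{\mathcal D_0}^\theta(f),\,r/\theta\})$ on this instance with probability at least $4/5$.*
2. *For every $\theta\in(0,1]$, some matrix bound is $O(\mathcal L_S^\theta(f)+r\ln(2n)/\theta)$ on this instance.*
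3. *Let $\sqrt r\le\theta\le1/20$. For every matrix bound there is an instance with $n\le m$, $T=m^2+1$ and all margins above $\theta$, on which that bound is $\Omega(r/\theta^2)$ with probability at least $4/5$.*

By item 1, if margins are $\Theta(\theta)$ and variances and weights are $O(\theta)$, then no matrix bound improves on (2) by more than a factor $O(\ln m)$. The variances and mean margins reported for LightGBM in [5, Table 1] are within a factor two of each other. Items 2 and 3 with $\theta=\sqrt r$ show that Corollary 4 has no analogue here: every matrix bound is $\Omega(1)$ on some instance where another is $O(\sqrt r\ln m)$.

*Proof of item 1.* Let $p=\min\{\mathcal L_{\mathcal D_0}^\theta(f),r/\theta\}$. Say that a group of voters *overturns* a vote vector if changing their votes to $-1$ leaves a negative margin.

Suppose first that $p>100r$, and put $\theta'=r/p\in[\theta,1/100)$. The set $A$ of vote vectors with margin at most $\theta'$ has probability at least $p$. Greedily form disjoint groups of voters, each of weight in $[4\theta',5\theta')$, until the remaining weight is below $4\theta'$. There are between $1/(6\theta')$ and $1/(4\theta')$ groups.

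Every vector in $A$ is overturned by at least $1/(20\theta')$ groups. This is clear if its margin is negative. Otherwise, the decreases in margin caused by the individual groups sum to at least $1-8\theta'\ge0.9$. Those of size at most $\theta'$ contribute at most $1/4$ in total, and each of the others is at most $10\theta'$.

If $p\le100r$, instead let $A$ contain all vote vectors, and use a single group containing all voters.

Now let a point consist of a vote vector drawn from the instance and an independent uniform number in $[0,1]$. Its label is $1$, and voter $t$ predicts coordinate $t$ of the vector. Give each group $\lfloor d/2\rfloor$ cells of the form $A\times I$, all disjoint and of mass $1/m$. In both cases their total mass is at most the probability of $A$. Let $\mathcal H$ contain every voter, with its predictions changed to $-1$ on an arbitrary subset of its group's cells. Then $|\mathcal H|\le T2^{d/2}\le e^d$.

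Given the sample, make this change on all unseen cells. The training vote vectors are unaffected, so they are distributed as in the instance. Each cell is unseen with probability at least $1/4$, so the overturned mass $Y$ in unseen cells has $\mathbb EY=\Omega(\max\{p,r\})$. As before, $\operatorname{Var}Y\le\mathbb EY/m$. Since $m\,\mathbb EY=\Omega(d)$, we get $Y=\Omega(p)$ with probability at least $0.99$. The claim follows from validity. ∎

*Proof of item 2.* Let $A$ be the set of vote vectors of the instance with margin above $\theta$, and let $N=\lceil2\ln(2n)/\theta\rceil$. For indices $t_1,\dots,t_N\in[T]$ and base learners $h'_1,\dots,h'_N\in\mathcal H$, let $E$ be the event that $(yh'_j(x))_j$ differs from $(a_{t_j})_j$ for every $a\in A$. There are at most $(T|\mathcal H|)^N$ such events, and we apply (4) to all of them with total failure probability $1/10$.

Consider any classifier over $\mathcal H$ with weights $\alpha$. Draw the $t_j$ independently from $\alpha$, and let $h'_j$ be its voter number $t_j$. A vote vector with nonpositive margin differs from each $a\in A$ on coordinates of weight more than $\theta/2$. A point with such a vector thus lies in $E$ with probability at least $1-ne^{-N\theta/2}\ge1/2$. A point whose vector is in $A$ never lies in $E$. Averaging (4) bounds the error by
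$$4\Pr_S[\text{vote vector}\notin A]+O(Nr).$$
The required matrix bound returns this value when the weights are $\alpha$, and $1$ otherwise. ∎

*Proof of item 3.* Take $\lfloor d/2\rfloor$ blocks of $u=\lfloor1/(200\theta^2)\rfloor$ points, each point of mass $1/m$. Put the remaining mass on one point where all voters predict $1$. All labels are $1$. One voter is constantly $1$ and has weight $3\theta$. The other $m^2$ voters share the remaining weight equally, and predict independent uniform signs $\chi_t(x)$ on the blocks. By Hoeffding's inequality, all margins of this random instance exceed $\theta$ with probability at least $0.99$.

Let $\mathcal H$ contain these voters and all their sign changes on whole blocks, so that $\ln|\mathcal H|\le d$. As in [10], we use base learners that are biased against the unsampled points. For a block with a nonempty set $J$ of unseen points, multiply $\chi_t$ on that block by $-\operatorname{sign}\sum_{x\in J}\chi_t(x)$, where $\operatorname{sign}0=1$. By symmetry and Khintchine's inequality, the new vote at a point of $J$ has expectation
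$$-\frac1{|J|}\,\mathbb E\Big|\sum_{x\in J}\chi_t(x)\Big|\le-\frac1{\sqrt{3u}}\le-8\theta .$$
By Hoeffding's and Chebyshev's inequalities, the following holds with probability at least $0.98$. There are $\Omega(du)$ unseen points in the blocks, and each has margin at most $3\theta-7\theta(1-3\theta)<0$. The modified classifier then has error $\Omega(r/\theta^2)$. So the bound is $\Omega(r/\theta^2)$ on it with probability at least $0.88$ over $\chi$ and $S$.

Given $S$, the multipliers depend only on signs at unseen points. The modified signs at sampled points are therefore still independent and uniform. Hence the training vote vectors have the same joint distribution with and without the modification, and the same probability estimate holds for the original instance. Averaging over $\chi$ gives an instance with all margins above $\theta$ on which the bound is $\Omega(r/\theta^2)$ with probability at least $0.87$. ∎

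## References

1. U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
2. W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980. See also [15].
3. W. Gao, Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 2013.
4. P. Germain, A. Lacasse, F. Laviolette, M. Marchand, J.-F. Roy. Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 2015.
5. A. Grønlund, L. Kamma, K. G. Larsen. Margins are insufficient for explaining gradient boosting. *NeurIPS*, 2020. arXiv:2011.04998.
6. A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, J. Nelson. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*, 2019.
7. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
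8. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
9. S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Relat. Fields*, 2023.
10. M. M. Høgsgaard, K. G. Larsen, M. Ritzert. AdaBoost is not an optimal weak to strong learner. *ICML*, 2023.
11. V. Koltchinskii, D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *Ann. Statist.*, 2005.
12. A. Lacasse, F. Laviolette, M. Marchand, F. Turgeon-Boutin. Learning with randomized majority votes. *ECML PKDD*, 2010.
13. K. G. Larsen, N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.
14. M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.*, 2019.
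15. Z. Nie, J. Wei. On Feige's conjecture. arXiv:2607.24528.
16. R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.
17. J. Shawe-Taylor, D. Hardoon. PAC-Bayes analysis of maximum entropy classification. *AISTATS*, 2009.
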